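\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\Vert\,#2\right)}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pac}{\mathcal{P}_{2,ac}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Identifying Schr\"odinger Bridges by the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete-time Iterative Markovian Fitting (D-IMF) computes a Schr\"odinger Bridge (SB) by looking for a Markov chain that is also a mixture of Brownian bridges. It rests on the main theorem of Gushchin et al.\ (2024): every such chain is the SB between its end marginals, observed on the time grid. The known proofs first factorize the endpoint density and then appeal to the theory of Schr\"odinger potentials. We give a short proof that needs neither step. We attach an independent midpoint to an arbitrary coupling and expand one Kullback--Leibler divergence by the chain rule in two orders. Comparing the two expansions gives optimality and uniqueness at once, under the original assumptions.
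\end{abstract}

\section{Introduction}\label{sec:intro}

Iterative Markovian Fitting \cite{peluchetti,shi} solves the Schr\"odinger Bridge problem by alternately enforcing two properties of a process: being Markovian and having Brownian bridges. Gushchin, Selikhanovych, Kholkin, Burnaev and Korotin showed that it suffices to impose these properties on a finite grid, even one with a single interior point \cite[Theorem 3.1]{asbm}. This is the main theorem of their paper, and it is the reason why their D-IMF procedure can generate samples in a few steps.

The theorem says that a certain process minimizes a KL divergence. Its known proofs, however, make a \textbf{detour through potentials}. They solve a functional equation to put the endpoint density in product form, and then use a separate structure theorem to connect this form with optimality.

\medskip\noindent\textbf{Contributions.} This paper removes the detour.
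\begin{enumerate}
\item \textbf{Proof.} We derive the full theorem from the chain rule for KL (\S\ref{sec:main}). The proof uses no potentials and does not assume that the SB problem has a solution.
\item \textbf{Scope.} The same argument applies to other Markovian reference processes. In particular, it proves the finite-state theorem of \cite{csbm} (\S\ref{sec:general}).
\end{enumerate}

\noindent\textbf{Notations.} We fix $\epsilon>0$, $N\geq1$ and times $0=t_0<t_1<\dots<t_{N+1}=1$. A discrete process is a law of $(x_0,x_{\mathrm{in}},x_1)$, where $x_{\mathrm{in}}=(x_{t_1},\dots,x_{t_N})$. A continuous process is a law $T$ on $C([0,1],\R^D)$, and $p^T$ is its restriction to the grid. The subscript $01$ denotes the joint law of $(x_0,x_1)$. We write $\Pi(p_0,p_1)$ for the set of all couplings of $p_0$ and $p_1$, and $\Pac$ for the absolutely continuous laws with finite second moment and finite entropy $H$.

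\section{Background}\label{sec:background}

We recall the chain rule (\S\ref{sec:kl}) and then the SB problem (\S\ref{sec:sb}).

\subsection{Kullback--Leibler (KL) Divergence}\label{sec:kl}

For probability measures, $\KL{P}{Q}=\int\log\frac{dP}{dQ}\,dP$ if $P\ll Q$, and $\KL{P}{Q}=\infty$ otherwise. It is nonnegative and vanishes exactly when $P=Q$.

\medskip\noindent\textbf{Chain rule \cite[Theorem C.3.1]{dupuis}.} Let $P=\mu(du)P_u(dv)$ and $Q=\nu(du)Q_u(dv)$ be laws on a product of two Polish spaces, where $P_u$ and $Q_u$ are probability kernels. Then $u\mapsto\KL{P_u}{Q_u}$ is measurable and
\begin{equation}\label{eq:chain}
\KL{P}{Q}=\KL{\mu}{\nu}+\int\KL{P_u}{Q_u}\,d\mu(u).
\end{equation}
This is an equality in $[0,\infty]$ and requires no finiteness or absolute continuity. We refer to its use as \emph{conditioning on $u$}.

\medskip\noindent\textbf{Marginals.} A law with finite second moment lies in $\Pac$ if and only if its KL divergence from the standard Gaussian is finite. By \eqref{eq:chain}, all marginals of a law in $\Pac$ therefore lie in $\Pac$.

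\subsection{Schr\"odinger Bridge (SB) Problem}\label{sec:sb}

\textbf{Dynamic problem.} Let $p_0,p_1\in\Pac(\R^D)$, and let $W^\epsilon$ be Brownian motion with variance $\epsilon$ per unit time and initial law $p_0$. We write $W^\epsilon_{|x_0,x_1}$ for its bridges and put $w\defeq p^{W^\epsilon}$. The Schr\"odinger Bridge $T^*$ is the solution of
\begin{equation}\label{eq:dynamic}
\min\big\{\KL{T}{W^\epsilon}\;:\;T_{01}\in\Pi(p_0,p_1)\big\}.
\end{equation}

\noindent\textbf{Static problem.} The corresponding problem for the endpoints is
\begin{equation}\label{eq:static}
\min\big\{\KL{\pi}{w_{01}}\;:\;\pi\in\Pi(p_0,p_1)\big\}.
\end{equation}
The density of $w_{01}$ is $p_0(x_0)\,\mathcal N(x_1|x_0,\epsilon I_D)$. Hence, for $\pi\in\Pi(p_0,p_1)\cap\Pac$,
\begin{equation}\label{eq:eot}
\KL{\pi}{w_{01}}=\int\frac{\|x_0-x_1\|^2}{2\epsilon}\,d\pi-H(\pi)+H(p_0)+\mathrm{const}<\infty,
\end{equation}
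which is the entropic optimal transport form of the objective. In \cite{asbm}, only couplings in $\Pac$ compete in \eqref{eq:static}. We allow all couplings. The minimizer we find lies in $\Pac$, so it solves both versions.

\section{Identifying the Bridge by the Chain Rule}\label{sec:method}

In \S\ref{sec:prelim}, we define the two classes of discrete processes. In \S\ref{sec:main}, we state the theorem and the identity behind it. In \S\ref{sec:general}, we change the reference process, and in \S\ref{sec:prior} we compare our argument with earlier ones. \underline{Complete proofs} are in Appendix~\ref{app:proofs}.

\subsection{Reciprocal and Markovian Processes on a Grid}\label{sec:prelim}

\textbf{Reciprocal processes.} Following \cite{asbm}, we call $q\in\Pac(\R^{D\times(N+2)})$ reciprocal if its interior points, given the endpoints, follow the Brownian bridge:
\[
q(x_0,x_{\mathrm{in}},x_1)=q(x_0,x_1)\,w(x_{\mathrm{in}}|x_0,x_1).
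\]
\textbf{Markovian processes.} We call $q$ Markovian if
\[
q(x_0,x_{\mathrm{in}},x_1)=q(x_0)\prod_{n=1}^{N+1}q(x_{t_n}|x_{t_{n-1}}).
\]
The reference process $w$ itself has both properties.

\subsection{Main Theorem}\label{sec:main}

The following statement is \cite[Theorem 3.1]{asbm}, together with the exact optimality gap \eqref{eq:gap}.

\begin{theorem}[A Markovian and reciprocal process is the SB]\label{thm:main}
Let $q\in\Pac(\R^{D\times(N+2)})$ be Markovian and reciprocal, with marginals $p_0$ and $p_1$ at times $0$ and $1$. Then $\KL{q_{01}}{w_{01}}<\infty$ and
\begin{equation}\label{eq:gap}
\KL{\pi}{w_{01}}=\KL{q_{01}}{w_{01}}+\KL{\pi}{q_{01}}\qquad\text{for all }\pi\in\Pi(p_0,p_1).
\end{equation}
Consequently, $q_{01}$ is the unique solution of the static problem \eqref{eq:static}. Moreover, the dynamic problem \eqref{eq:dynamic} has a unique solution $T^*$, and $q=p^{T^*}$.
\end{theorem}

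Call $z=x_{t_1}$ the \emph{midpoint}. Reciprocity describes the midpoint given the endpoints, while the Markov property describes the endpoints given the midpoint. These are the two orders in which one can apply the chain rule. To use both, we take a competitor $\pi$ and give it a midpoint $z\sim\gamma$ that is \textbf{independent} of the endpoints, so that conditioning in either order leaves $\pi$ and $\gamma$ unchanged. The two expansions are the two sides of \eqref{eq:identity} below.

\begin{proposition}[Independent midpoint identity]\label{prop:identity}
Let $p_0,p_1,\gamma$ be laws on a Polish space $\mathcal X$. Let $m$ be a law of $(x_0,z,x_1)\in\mathcal X^3$ under which $x_0$ and $x_1$ are conditionally independent given $z$. Let $b_{x_0,x_1}$ be a conditional law of $z$ given $(x_0,x_1)$ under $m$, and put $B(\pi)\defeq\int\KL{\gamma}{b_{x_0,x_1}}\,d\pi$. Then there is a constant $C(m)\in[0,\infty]$ such that
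\begin{equation}\label{eq:identity}
\KL{\pi}{m_{01}}+B(\pi)=\KL{\pi}{p_0\otimes p_1}+C(m)\qquad\text{for all }\pi\in\Pi(p_0,p_1).
\end{equation}
\end{proposition}

The marginals of $m$ are arbitrary, so the proposition applies to both $q$ and $w$. These two processes have the same bridges and hence the same $B$. Subtracting the two identities gives \eqref{eq:gap}.

\subsection{Other Reference Processes}\label{sec:general}

Gaussian formulas enter the proof only to show that two quantities are finite. Assuming this finiteness gives a general statement.

\begin{corollary}[General Markovian reference]\label{cor:general}
Let $\mathcal X$ be Polish, and let $q$ and $w$ be laws of Markov chains on $\mathcal X^{N+2}$ that admit a common conditional law of $x_{\mathrm{in}}$ given $(x_0,x_1)$. Let $b_{x_0,x_1}$ be its marginal at time $t_1$, and let $p_0,p_1$ be the end marginals of $q$. Assume that $\KL{q_{01}}{w_{01}}<\infty$ and that some law $\gamma$ makes $B$ finite on $\Pi(p_0,p_1)$. Then \eqref{eq:gap} holds, and $q$ uniquely minimizes $\KL{\cdot}{w}$ among discrete processes with end marginals $p_0,p_1$. Both finiteness assumptions hold if $\mathcal X$ is finite and $w$ has full support.
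\end{corollary}

\subsection{Relation to Prior Works}\label{sec:prior}

The characterization in Theorem~\ref{thm:main} is due to Gushchin et al.\ \cite{asbm}. Ksenofontov and Korotin \cite[Theorem 3.1]{csbm} proved the finite-state version for marginals and a Markovian reference with full support, and remarked that their argument extends to other spaces. The continuous-time counterpart goes back to Jamison \cite{jamison}; see also \cite[Theorem 2.14]{lrz}. Our contribution is the proof. The earlier arguments known to us consist of the following two steps.

\medskip\noindent\textbf{Factorization.} First, one shows that $q_{01}=f(x_0)g(x_1)\,w_{01}$. In \cite{asbm}, this is done by taking logarithms of densities, expanding the Gaussian exponent and separating variables in a functional equation. On $\R^D$, a complete argument of this kind must also handle zeros of the densities and identities that hold only almost everywhere. We never construct $f$ or $g$.

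\medskip\noindent\textbf{From product form to optimality.} Second, one shows that such a coupling is optimal. One can quote this as a theorem, see \cite[Proposition A.2]{nutz}. In \cite{asbm}, the existence and product form of the optimizer are imported from \cite{leonard}, and two product-form couplings are then proved equal. That computation splits an integral into integrals of the separate log-potentials, which needs an integrability or truncation argument. We use no information about the optimizer, and the terms we split are all nonnegative.

\medskip\noindent\textbf{Borrowed ingredients.} Identity \eqref{eq:gap} is an instance of Csisz\'ar's Pythagorean identity \cite{csiszar}, and \eqref{eq:product} below is a standard identity for mutual information. The passage from the static to the dynamic problem is due to F\"ollmer, see \cite[Proposition 2.3]{leonard}. All three are proved here. Our use of the Markov property is related to the fact that the expected log-density of a Markov chain depends only on the laws of neighbouring pairs, which is used to study D-IMF projections in \cite[Proposition B.1]{asbm} and \cite[Lemma 1]{sokolov}. The independent midpoint can be seen as an averaged form of fixing $x_{t_1}$ in the factorization step. We have not seen it used to obtain optimality directly.

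\section{Discussion}

\textbf{Potential impact.} The chain rule is already needed to relate the dynamic and static SB problems. Our proof shows that it also suffices for the characterization on which D-IMF is built. To obtain this characterization for a new state space or reference process, it is enough to check the two finiteness conditions of Corollary~\ref{cor:general}.

\underline{Limitations} are listed in Appendix~\ref{app:limitations}.

\appendix

\section{Limitations}\label{app:limitations}

\textbf{Existence and convergence.} Like \cite[Theorem 3.1]{asbm}, Theorem~\ref{thm:main} identifies a given Markovian and reciprocal process. Constructing one as the limit of the D-IMF iterates is the subject of a separate statement, \cite[Theorem 3.6]{asbm}, which we neither use nor reprove.

\medskip\noindent\textbf{Degenerate references.} For a non-Brownian reference whose bridges have disjoint supports at time $t_1$, the law $\gamma$ required in Corollary~\ref{cor:general} may not exist.

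\section{Proofs}\label{app:proofs}

\subsection{Proofs for Statements in Section \ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Fix $\pi\in\Pi(p_0,p_1)$. For any laws $\alpha,\beta$ on $\mathcal X$,
\begin{equation}\label{eq:product}
\KL{\pi}{\alpha\otimes\beta}=\KL{\pi}{p_0\otimes p_1}+\KL{p_0}{\alpha}+\KL{p_1}{\beta}.
\end{equation}
Indeed, when we condition on $x_0$, the integral term in \eqref{eq:chain} does not depend on $\alpha$. Hence $\KL{\pi}{\alpha\otimes\beta}=\KL{p_0}{\alpha}+\KL{\pi}{p_0\otimes\beta}$. Conditioning on $x_1$ replaces $\beta$ by $p_1$ in the same way.

Let $P$ be the law of $(x_0,z,x_1)$ when $(x_0,x_1)\sim\pi$ and $z\sim\gamma$ are independent. Conditioning on the endpoints gives
\[
\KL{P}{m}=\KL{\pi}{m_{01}}+B(\pi).
\]
By conditional independence, $m=\rho(dz)\,\alpha_z(dx_0)\,\beta_z(dx_1)$ for a law $\rho$ and probability kernels $\alpha_z,\beta_z$. Conditioning on the midpoint and using \eqref{eq:product} gives
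\begin{align*}
\KL{P}{m}&=\KL{\gamma}{\rho}+\int\KL{\pi}{\alpha_z\otimes\beta_z}\,d\gamma(z)\\
&=\KL{\pi}{p_0\otimes p_1}+\underbrace{\KL{\gamma}{\rho}+\int\big[\KL{p_0}{\alpha_z}+\KL{p_1}{\beta_z}\big]\,d\gamma(z)}_{\defeq\,C(m)}.
\end{align*}
All terms lie in $[0,\infty]$, and $C(m)$ does not involve $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat the static problem first and then the dynamic one.

\medskip\noindent\textbf{\underline{Stage 1.}} Put $t=t_1$ and $\sigma^2=\epsilon t(1-t)>0$. Let $\bar q$ and $\bar w$ be the laws of $(x_0,x_t,x_1)$ under $q$ and $w$. Both processes are Markovian, so under both laws $x_0$ and $x_1$ are conditionally independent given $x_t$. Both are reciprocal, so for both we can take $b_{x_0,x_1}=\mathcal N\big((1-t)x_0+tx_1,\sigma^2I_D\big)$. Choose $\gamma=\mathcal N(0,\sigma^2I_D)$. Since $p_0$ and $p_1$ have finite second moments,
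\[
B(\pi)=\int\frac{\|(1-t)x_0+tx_1\|^2}{2\sigma^2}\,d\pi<\infty\qquad\text{for all }\pi\in\Pi(p_0,p_1).
\]
Also, $\KL{q_{01}}{w_{01}}<\infty$ by \eqref{eq:eot}, because $q_{01}\in\Pac$.

Now apply \eqref{eq:identity} to $m=\bar q$ and to $m=\bar w$. At $\pi=q_{01}$ both left sides are finite, so $C(\bar q)$ and $C(\bar w)$ are finite. For every $\pi\in\Pi(p_0,p_1)$, moving only finite terms, we obtain
\[
\KL{\pi}{w_{01}}-C(\bar w)=\KL{\pi}{p_0\otimes p_1}-B(\pi)=\KL{\pi}{q_{01}}-C(\bar q).
\]
The choice $\pi=q_{01}$ shows that $C(\bar w)-C(\bar q)=\KL{q_{01}}{w_{01}}$, which proves \eqref{eq:gap}. As $\KL{\pi}{q_{01}}>0$ for $\pi\neq q_{01}$, the coupling $q_{01}$ is the unique solution of \eqref{eq:static}.

\medskip\noindent\textbf{\underline{Stage 2.}} Let $T$ be any continuous process with $T_{01}\in\Pi(p_0,p_1)$. Conditioning on the endpoints and using \eqref{eq:gap} gives
\[
\KL{T}{W^\epsilon}=\KL{q_{01}}{w_{01}}+\KL{T_{01}}{q_{01}}+\int\KL{T_{|x_0,x_1}}{W^\epsilon_{|x_0,x_1}}\,dT_{01}.
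\]
The first term on the right is a finite constant. The other two are nonnegative, and both vanish exactly when $T=\int W^\epsilon_{|x_0,x_1}\,dq_{01}$. This process is therefore the unique solution $T^*$ of \eqref{eq:dynamic}. Its restriction to the grid is $q(x_0,x_1)\,w(x_{\mathrm{in}}|x_0,x_1)$, which equals $q$ by reciprocity.
\end{proof}

\subsection{Proofs for Statements in Section \ref{sec:general}}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
The facts checked in the first paragraph of Stage 1 now hold by assumption, so its second paragraph gives \eqref{eq:gap} unchanged. Stage 2 then applies with discrete processes in place of $T$ and with $w$ in place of $W^\epsilon$. If $\mathcal X$ is finite and $w$ has full support, then $w_{01}$ and all $b_{x_0,x_1}$ have full support. Hence $\KL{q_{01}}{w_{01}}$ and $B(\pi)$ are finite sums of finite terms, for any $\gamma$.
\end{proof}

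\end{document}
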